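# A threshold at $n=3k$ for the number of opinions at stable equilibria of $k$-nearest-neighbors dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the asynchronous dynamics of Rossi and Frasca, in which $n$ agents hold scalar opinions and the updating agent moves to the average of the $k$ opinions nearest to its own. A clustered equilibrium has at most $\lfloor n/k\rfloor$ distinct opinions. We study how many a Lyapunov stable equilibrium can have, and find a sharp threshold at $n=3k$. With at most $3k$ agents there are $O(\log^2k)$ distinct opinions, and this order is attained at $n=3k$. With $3k+s$ agents, $1\le s\le k$, we construct stable equilibria with $\Omega(\sqrt s)$ distinct opinions. We also prove that if $n\le ck$ with $c$ fixed, then every equilibrium has $O(k^{1-\eta})$ distinct opinions, where $\eta>0$ depends on $c$.

## 1. Introduction

A basic question about a model of opinion dynamics is how much disagreement it can sustain. In bounded confidence models [1, 2], the agents settle into clusters that ignore each other, and the confidence radius limits the number of clusters. Rossi and Frasca [3] studied a model of limited attention, in which each agent listens to the $k$ agents whose opinions are nearest. They showed that its *clustered* equilibria consist of groups of at least $k$ like-minded agents, so that at most $\lfloor n/k\rfloor$ opinions coexist. They also gave two non-clustered equilibria, with three and four opinions.

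Related models appear in [4, 5, 6, 7]. In particular, Ceragioli, Frasca and Rossi [5] discuss essentially the same two examples in continuous time, observe that the first is unstable, and analyze the stability of clustered states. To our knowledge, no earlier work estimates the number of opinions at a non-clustered equilibrium, or decides whether it stays bounded when $n/k$ does.

In this paper we study the largest number $D(n,k)$ of distinct opinions at a Lyapunov stable equilibrium. We make three main contributions.

1. We prove that $D(n,k)=O(\log^2k)$ for $n\le3k$, and construct a matching example at $n=3k$.
2. We construct equilibria showing that $D(3k+s,k)=\Omega(\sqrt s)$ for $1\le s\le k$. Hence $D(n,k)=\Omega(n/\sqrt k)$ for all $n\ge4k$, which exceeds the clustered bound by a factor of order $\sqrt k$.
3. We prove that for bounded $n/k$ the number of opinions is at most a power of $k$ smaller than one, even without stability.

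For $n=\lfloor ck\rfloor$, with $c$ fixed and $k\to\infty$, our results read as follows. The constants may depend on $c$.

| Range of $c$ | $D(n,k)$ |
|---|---|
| $1\le c\le 8/3$ | $\lfloor n/k\rfloor$ |
| $8/3<c<11/4$ | $\Theta(\log k)$ |
| $11/4\le c<2.9$ | $\Omega(\log k)$ and $O(\log^2k)$ |
| $2.9\le c\le3$ | $\Theta(\log^2k)$ |
| $c>3$ | $\Omega(\sqrt k)$ and $O(k^{1-\eta(c)})$, with $\eta(c)>0$ |

Our methods differ from those of [3, 5]. For $n\le3k$, stable equilibria turn out to be governed by the doubling map $y\mapsto2y\bmod1$. Example 2 starts from one of its classical Sturmian orbits, for which see Bullett and Sentenac [8]. The constant $11/4$ comes from a gap of length $1/4$, a length that is also critical for the doubling map with a hole, studied by Glendinning and Sidorov [9]. Section 6 adapts the standard argument that bounds the dimension of a porous set through the growth of its neighborhoods. All proofs are self-contained.

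## 2. The dynamical model

Let $2\le k\le n$, and let $\mathbf x\in\mathbb R^n$ be the vector of opinions. The neighborhood $N_i$ consists of the $k$ agents $j$ with the smallest values of $|x_j-x_i|$. Agent $i$ itself is eligible, and lower indices are preferred among equidistant agents. At each step one agent $i$ is selected and takes the opinion
$$x_i^+=\frac1k\sum_{j\in N_i}x_j .$$
All other opinions stay the same.

An *equilibrium* is a configuration that no update changes. It is *stable* if for every $\varepsilon>0$ there is $\delta>0$ such that every trajectory starting within $\delta$ of it stays within $\varepsilon$ of it, for every sequence of selected agents. We use the maximum norm.

A *cluster* is an opinion held by at least $k$ agents, and a configuration is *clustered* if all its opinions are clusters. A *gap* is the interval between two consecutive distinct opinions. The model commutes with invertible affine maps of the line, which we use for normalization. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

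## 3. Equilibria

This section characterizes stability and shows that the opinions at an equilibrium cannot be too close together.

We say that agent $i$ *has a tie* if there are $j\in N_i$ and $l\notin N_i$ with $x_j\ne x_l$ and $|x_j-x_i|=|x_l-x_i|$.

**Lemma 1.** *An equilibrium is stable if and only if no agent has a tie.*

*Proof.* Suppose there are no ties. If $\mathbf x'$ is close enough to $\mathbf x$, all strict inequalities between distances persist. The neighborhoods of $i$ in $\mathbf x$ and $\mathbf x'$ then differ only by exchanges of agents that are equidistant from $i$ in $\mathbf x$, and exchanged agents have equal opinions in $\mathbf x$. Thus an update replaces one coordinate of $\mathbf x'-\mathbf x$ by an average of its coordinates. The norm of $\mathbf x'-\mathbf x$ never increases, which proves stability.

Suppose that $i$ has a tie at distance $R>0$. Let $n_\pm\ge1$ be the numbers of agents at $x_i\pm R$, and let $h$ of these agents belong to $N_i$, so that $1\le h<n_-+n_+$. If $x_i$ is moved slightly to the right, it has $\min(h,n_+)$ neighbors in the upper group. If it is moved slightly to the left, it has $\max(0,h-n_-)$, which is strictly fewer. The two updated opinions differ by at least $2R/k$, however small the perturbation. ∎

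In particular, clustered configurations are stable. The extreme opinions of any equilibrium are clusters, as noted in [5], because an average equals the minimum only if all its terms do.

**Lemma 2.** *For $n,n'\ge k$ we have $D(n+1,k)\ge D(n,k)$ and $D(n+n',k)\ge D(n,k)+D(n',k)$.*

*Proof.* Add agent $n+1$ to the lowest cluster. It enters no neighborhood. It creates no tie, because every agent outside that cluster already omits one of the cluster's members. For the second claim, place two stable equilibria far apart. ∎

Now take any equilibrium and two consecutive clusters, normalized to $0$ and $1$. Call the opinions in $(0,1)$ *interior*. For $y\in[0,1]$, let $R(y)$ be the distance from $y$ to the $k$-th nearest agent, and put
$$\ell(y)=y-R(y),\qquad r(y)=y+R(y).$$
The function $R$ is $1$-Lipschitz and vanishes at $0$ and $1$. Hence $\ell$ and $r$ are nondecreasing, $2$-Lipschitz maps of $[0,1]$ into itself. Set
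$$H=8\lceil n/k\rceil,\qquad \rho=2^{-H-1}.$$

**Lemma 3.** *In this setting:*

- *(a) if $y<y'$ are interior opinions, then $\ell([y,y'])$ and $r([y,y'])$ each contain an opinion;*
- *(b) for every interior opinion $y$, the $H$-th iterates satisfy $\ell^H(y)=0$ and $r^H(y)=1$;*
- *(c) every gap in $[0,1]$ has length at least $\rho/k$, and those adjacent to $0$ and $1$ have length at least $\rho$.*

*Proof.* Sort the opinions as $x_{(1)}\le\dots\le x_{(n)}$. The neighbors of an interior opinion $y$ hold the opinions $x_{(w+1)},\dots,x_{(w+k)}$, for an index $w$ such that
$$x_{(w)}\le\ell(y)\le x_{(w+1)},\qquad x_{(w+k)}\le r(y)\le x_{(w+k+1)}.$$
If an interior opinion $y'>y$ has index $w'$, then $w'>w$ and
$$k(y'-y)=\sum_{i=w+1}^{w'}\big(x_{(i+k)}-x_{(i)}\big).\tag{1}$$
The opinions $x_{(w+1)}$ and $x_{(w+k+1)}$ prove (a).

Each term in (1) is at most $r(y')-\ell(y)\le2(y'-y)+2R(y)$. Therefore $w'\le w+k/4$ implies $y'\le r(y)$. Let $y'\ge y$ be the largest interior opinion with index at most $w+k/4$, and let $y''$ be the next opinion. Since $y'$ is not a cluster, it has a neighbor above it. Thus $y''\le r(y')\le r^2(y)$. Either $y''=1$ or its index exceeds $w+k/4$. When we iterate this argument, the second alternative can occur fewer than $4n/k$ times. This proves (b) for $r$, and the proof for $\ell$ is symmetric.

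Since $R(r(t))\le2R(t)$, part (b) gives $1-y\le2^HR(y)$. Likewise $y\le2^HR(y)$. Hence $\rho\le R(y)\le\min(y,1-y)$. The first term in (1) is at least $R(y)$, and (c) follows. ∎

## 4. Upper bounds for small groups

In this section $n\le3k$, and $\mathbf x$ is a stable equilibrium that is not clustered. Normalize its extreme opinions to $0$ and $1$. The number $m$ of interior agents satisfies $1\le m\le n-2k\le k$, and there is no interior cluster.

Call an interior opinion *left* if it has a neighbor at $0$, and *right* if it has a neighbor at $1$. An opinion of neither type has exactly the interior agents as its neighbors. There is at most one such opinion, and there is none if $m<k$.

Every interior agent omits some agent at $0$ and some agent at $1$. For a left opinion $y$, the absence of ties therefore implies that $2y<1$ and that $2y$ is not an opinion. Right opinions are symmetric. Define the *mirror point* $y^*$ to be $2y$ for left opinions and $2y-1$ for right ones. It lies inside a gap, and the equilibrium equations become
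$$ky=\sum_{0<x_j<y^*}x_j\quad\text{(left)},\qquad k(1-y)=\sum_{y^*<x_j<1}(1-x_j)\quad\text{(right)}.\tag{2}$$

The next lemma explains the role of the value $3k$.

**Lemma 4.** *Every mirror point of a right opinion is smaller than every mirror point of a left opinion. Distinct opinions have their mirror points in distinct gaps.*

*Proof.* For a left opinion $y$, every term in (2) is less than $2y$. So $(0,y^*)$ contains more than $k/2$ agents. For a right opinion $z$, so does $(z^*,1)$. Since $m\le k$, some agent satisfies $z^*<x_j<y^*$. Finally, by (2), an opinion of a given type is determined by the gap containing its mirror point. ∎

**Lemma 5.** *Let $\alpha<\beta$. Suppose that every interior opinion $y$, with at most one exception, is either right with $y^*\le\alpha$ or left with $y^*\ge\beta$. Then there are $O(\log^2k)$ opinions. There are also $O(\log k)$ opinions, with a constant depending only on a positive lower bound for $\beta-\alpha$.*

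*Proof.* Define $U(t)=(t+1)/2$ for $t\le\alpha$ and $U(t)=t/2$ for $t\ge\beta$, leaving $U$ undefined in between. Every non-exceptional opinion satisfies $y=U(y^*)$.

Let $K_0=[0,1]$ and $K_{j+1}=U(K_j)$. The set $K_j$ is a union of $\kappa_j$ disjoint closed intervals, each of length at most $2^{-j}$. At most one of them meets both branches of $U$, and none does if $2^{-j}<\beta-\alpha$. Thus $\kappa_{j+1}\le\kappa_j+1$ always, and $\kappa_{j+1}\le\kappa_j$ once $2^{-j}<\beta-\alpha$.

Let $E_j$ count the interior opinions outside $K_j$, so that $E_0=0$. A non-exceptional opinion outside $K_{j+1}$ has its mirror point outside $K_j$. The set $[0,1]\setminus K_j$ has at most $\kappa_j+1$ components. In each component, by Lemma 4, the mirror points outnumber the interior opinions by at most one. Hence
$$E_{j+1}\le E_j+\kappa_j+2 .$$

By Lemma 3(c), there is $J=\log_2k+O(1)$ such that each component of $K_J$ contains at most one opinion. The number of interior opinions is then at most $E_J+\kappa_J\le\sum_{j=0}^J(\kappa_j+2)$. Both bounds follow. ∎

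**Theorem 6.**

- *(a) If $n\le3k$, then $D(n,k)=O(\log^2k)$.*
- *(b) If $n\le(11/4-\varepsilon)k$ with $\varepsilon>0$, then $D(n,k)=O(\log k)$, with a constant depending on $\varepsilon$.*
- *(c) If $n\le8k/3$, then every stable equilibrium is clustered, and $D(n,k)=\lfloor n/k\rfloor$.*

*Proof.* It suffices to consider a non-clustered $\mathbf x$ as above. Part (a) follows from Lemmas 4 and 5.

For the other parts we have $m<k$. By (2), the largest interior opinion is not left and the smallest is not right, so both types occur. Let $y_-$ be the largest left opinion and $y_+$ the smallest right one. Adding their equations gives $k(y_-+1-y_+)\le m$, that is,
$$y_+-y_-\ge1-m/k.\tag{3}$$

By Lemma 4, the mirror points lie in $[2y_+-1,\,2y_-]$ and occupy distinct gaps. This interval therefore contains all interior opinions but at most one. The right opinions in it have $y^*\le\alpha:=4y_--1$, and the left ones have $y^*\ge\beta:=4y_+-2$. Under the hypothesis of (b), inequality (3) gives $\beta-\alpha\ge4\varepsilon$, and Lemma 5 applies.

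For (c), note that $y_-$ has a neighbor above it, so $y_+<2y_-$. Symmetrically, $1-y_-<2(1-y_+)$. Adding these gives $y_+-y_-<1/3$. By (3), $m>2k/3$, and so $n>8k/3$. ∎

## 5. Construction of stable equilibria

In this section we first build equilibria with real weights, where weight $1$ stands for $k$ agents, and then round the weights.

### 5.1 Weighted profiles

A *profile* consists of a finite set $Z\subset\mathbb R$ of diameter at most $4$, positive weights $\mu(z)$, and a *pivot* $p(z)\in Z\setminus\{z\}$ for each interior point $z$. The two endpoints of $Z$ have weight $1$.

The mirror point of $z$ is $z^*=2z-p(z)$. Let $I(z)$ be the set of points of $Z$ strictly between $p(z)$ and $z^*$, and let $\lambda(z)=1-\mu(I(z))$. The *window* of $z$ is the unit mass made of the weights on $I(z)$ and weight $\lambda(z)$ at the pivot. A profile is *symmetric* if $0\notin Z$ and the reflection $z\mapsto-z$ preserves points, weights and pivots. We need three properties.

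- The profile is *balanced* if the window of every interior point $z$ has mean $z$.
- It has *margin* $\gamma\in(0,1]$ if the following are all at least $\gamma$: the weights, the distances between distinct points, the distances from mirror points to $Z$, and the numbers $\lambda(z)$ and $\mu(p(z))-\lambda(z)$.
- It is *anchored* if every interior $z$ satisfies one of two conditions. Either $p(z)$ is an endpoint and $\lambda(z)\ge1/10$, or the profile is symmetric and $I(z)$ contains a set $Z\cap(-t,t)$ of weight at least $1/10$.

**Lemma 7.** *Consider a balanced, anchored profile with margin $\gamma$ and total interior weight $w$. If $k\gamma\ge1000$, then $D(n,k)\ge|Z|$ for every $n\ge\lfloor(2+w)k\rfloor$.*

*Proof.* Put $k$ agents at each endpoint. Go through the interior points in increasing order, and give each point $z$ a number $n(z)$ of agents equal to the increment of $\lfloor k\cdot\text{cumulative weight}\rfloor$. If the profile is symmetric, do this for the positive points and reflect. We use at most $(2+w)k$ agents, and every set $I$ of consecutive interior points satisfies
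$$|n(I)-k\mu(I)|<2.\tag{4}$$
Since $\lambda(z)>0$, the set $I(z)$ contains no endpoint. By (4) and the margin, $n(z)>0$, and $h(z):=k-n(I(z))$ satisfies $0<h(z)<n(p(z))$.

For a function $\xi$ on $Z$ and an interior point $z$, define
$$(W\xi)(z)=\frac1k\Big(h(z)\,\xi(p(z))+\sum_{z'\in I(z)}n(z')\,\xi(z')\Big).$$
We look for displacements $\xi$, vanishing at the endpoints, such that the positions $z+\xi(z)$ are fixed by $W$. By balance, this means $\xi=W\xi+g$, where
$$g(z)=\sum_{z'\in I(z)}\Big(\frac{n(z')}k-\mu(z')\Big)\big(z'-p(z)\big).$$
The differences $z'-p(z)$ in this sum have one sign. Writing $|z'-p(z)|=\int_0^4\mathbf 1\{|z'-p(z)|>t\}\,dt$ and applying (4) for each $t$, we get $|g(z)|\le8/k$.

In the symmetric case, $g$ is odd and $W$ preserves odd functions, so we restrict to odd $\xi$. By anchoring, at least $k/10-2\ge k/20$ of the $k$ terms averaged in $(W\xi)(z)$ vanish or cancel in pairs. Hence $W$ has norm at most $19/20$, and there is a solution with $\|\xi\|\le160/k$.

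Move the agents at $z$ to $z+\xi(z)$. Points move by at most $160/k$ and mirror points by at most $480/k$. Since $640/k<\gamma$, the points keep their order and each mirror point stays in its gap. So the agents strictly nearer to $z+\xi(z)$ than the pivot are exactly those of $I(z)$. The remaining $h(z)$ neighbors come from the pivot, and no other opinion is at that distance. We have obtained an equilibrium without ties, and Lemmas 1 and 2 finish the proof. ∎

### 5.2 Below the threshold

In both examples the endpoints are $0$ and $1$, and each pivot is the nearer endpoint. Balance is then the weighted form of (2). Such a profile is anchored whenever its interior weight is at most $0.9$.

**Example 1.** Let $0<\varepsilon\le1/100$ and $J\ge1$. Sort the numbers $\varepsilon(-1/4)^j$, $0\le j\le J$, as $d_0>\dots>d_J$. Multiplication by $-2$ sends $\varepsilon$ below all of them. For $j\ge1$, it sends $\varepsilon(-1/4)^j$ to half of $\varepsilon(-1/4)^{j-1}$. One image thus falls in each of the $J$ gaps of the list, and
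$$-2d_0<d_J,\qquad d_{J-i+1}<-2d_i<d_{J-i}\quad(1\le i\le J).$$

Put weight $\mu_i$ at each of the points $1/3+d_i$ and $2/3-d_i$. The set $I(1/3+d_i)$ consists of all the points near $1/3$ and the points $2/3-d_l$ with $l\le J-i$. By reflection about $1/2$, the profile is balanced if
$$\sum_{l=0}^J\mu_l=\frac13+\varepsilon,\qquad \mu_{J-i+1}=\frac{d_{i-1}-d_i}{2/3-d_{J-i+1}}\quad(1\le i\le J).$$
These equations define the weights. We have $\mu_1+\dots+\mu_J\le5\varepsilon/2$, so $\mu_0>0.3$. The profile has $2J+4$ points, interior weight $2/3+2\varepsilon$, and margin $\Omega(\varepsilon4^{-J})$.

**Example 2.** Let $J$ be large, and put
$$a=\frac{4^J-1}{3(2\cdot4^J-1)},\qquad a_i=\frac13-\Big(\frac13-a\Big)4^{-i},\qquad a_{J+i}=2a_i\qquad(0\le i\le J).$$
The choice of $a$ makes the two formulas for $a_J$ agree. Also $2a_{J+1+i}-1=a_i$ for $0\le i<J$, so these numbers form a periodic orbit of the doubling map. They increase, with consecutive differences at least $4^{-J}/2$. As $J\to\infty$,
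$$(a_0,\ a_1,\ a_J,\ a_{J+1},\ a_{2J})\to\big(\tfrac16,\ \tfrac7{24},\ \tfrac13,\ \tfrac7{12},\ \tfrac23\big).$$

Take as interior points the numbers $a_i+4^{j-3J}$ with $0\le i\le2J$ and $0\le j\le J$. List them as $z_1<\dots<z_{P+Q}$, where $P=(J+1)^2$ and $Q=J(J+1)$. Exactly the first $P$ are below $1/2$. The mirror point of $z_h$ lies in the gap just above $z_{h+Q}$ if $h\le P$, and just above $z_{h-P}$ if $h>P$. Writing $\mu_l=\mu(z_l)$, balance therefore means
$$z_h=\sum_{l\le h+Q}\mu_lz_l\quad(h\le P),\qquad 1-z_h=\sum_{l>h-P}\mu_l(1-z_l)\quad(h>P).\tag{5}$$
Consecutive differences within each family determine the positive weights
$$\mu_l=\frac{z_{l-Q}-z_{l-Q-1}}{z_l}\quad(l\ge Q+2),\qquad \mu_l=\frac{z_{l+P}-z_{l+P-1}}{1-z_l}\quad(2\le l\le Q).$$
The equations for $h=P+Q$ and $h=1$ then determine $\mu_{Q+1}$ and $\mu_1$. To see that these are positive, set
$$X=\sum_{l\ge Q+2}\mu_l(1-z_l),\qquad Y=\sum_{l=2}^Q\mu_lz_l .$$

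The following estimates hold up to $o(1)$. In $X$, an increment of $1/8$ is multiplied by $5/7$, and the other increments total $1/24$ and are multiplied by factors in $[1/2,5/7]$. In $Y$, increments totaling $1/12$ are multiplied by factors in $[7/17,1/2]$. For large $J$ we thus have $0.11<X<0.12$ and $0.034<Y<0.042$. It follows that
$$\mu_{Q+1}=\tfrac12-\tfrac32X+o(1)>0.3,\qquad \mu_1=3X-6Y+o(1)\in(0.07,\,0.16).$$
By (5) with $h=P$ and $h=P+1$, the interior weight is
$$z_P+(1-z_{P+1})+\mu_1(1-z_1)=\tfrac34+\tfrac56\mu_1+o(1)<0.9 .$$
The profile has more than $2J^2$ points and margin $\Omega(4^{-3J})$.

**Theorem 8.** *If $n=8k/3+s$ with $1\le s\le k$, then $D(n,k)\ge\log_2s-O(1)$. If $n\ge\lfloor2.9k\rfloor$, then $D(n,k)=\Omega(\log^2k)$.*

*Proof.* Apply Lemma 7 to Example 1 with $\varepsilon=s/(100k)$ and $J=\frac12\log_2s-O(1)$, and to Example 2 with $J=\frac16\log_2k-O(1)$. Bounded values of $s$ or $k$ are absorbed in the constants. ∎

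### 5.3 Above the threshold

When $n>3k$, Lemma 4 no longer applies, and one gap can contain two mirror points. In the next profile, a gap near the center supports two opinions, one near $-1$ and one near $1$. The gaps near $\pm1$ in turn support the central opinions. This allows harmonic spacing in place of geometric spacing.

**Lemma 9.** *There is an absolute constant $\varepsilon_0\in(0,1/3]$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $J\ge1$, there is a balanced, anchored profile with $8J+8$ points, interior weight at most $1+3\varepsilon$, and margin $\Omega(\varepsilon/J^2)$.*

*Proof.* The profile is symmetric, with endpoints $\pm2$, and we describe its positive half. All estimates are uniform in $J$.

*Points.* Put
$$b_i=\frac{\varepsilon}{2i+1}\quad(0\le i\le2J),\qquad t_j=\frac{\varepsilon}{8j+5}\quad(0\le j<2J),\qquad t_{2J}=0,$$
and let $\mu(b_i)=t_{i-1}-t_i$ for $1\le i\le2J$. For $0\le j\le J$ we have
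$$\sum_{i>j}\mu(b_i)=t_j,\qquad \theta_j:=\sum_{i>j}\mu(b_i)b_i\le t_jb_{j+1}=O\Big(\frac{\varepsilon^2}{(j+1)^2}\Big).$$
Define $u_j=1-2t_j-\theta_j$ and $v_j=1+2t_j-\theta_j$. The positive interior points are
$$b_{2J}<\dots<b_0<u_0<\dots<u_J<v_J<\dots<v_0 .$$
All distances between distinct points of the profile are $\Omega(\varepsilon/J^2)$.

*Pivots.* We choose the following pivots, and claim that the mirror points lie in the stated gaps. Here $u_{-1}$ stands for $b_0$.

| Point | Pivot | Mirror point | Gap |
|---|---|---|---|
| $v_j$, $\ 0\le j\le J$ | $2$ | $4t_j-2\theta_j$ | $(b_{j+1},\,b_j)$ |
| $u_j$, $\ 0\le j\le J$ | $2$ | $-4t_j-2\theta_j$ | $(-b_j,\,-b_{j+1})$ |
| $b_{2j}$, $\ 0\le j\le J$ | $v_j$ | $2b_{2j}-v_j$ | $(-u_j,\,-u_{j-1})$ |
| $b_{2j+1}$, $\ 0\le j<J$ | $-u_j$ | $2b_{2j+1}+u_j$ | $(v_{j+1},\,v_j)$ |

The inequality $2b_0-v_0<-b_0$ holds with slack close to $1$. Apart from terms in $\theta$, the remaining inequalities are
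$$b_{j+1}<4t_j<b_j,\qquad b_{2j+1}<2t_j<b_{2j},\qquad b_{2j+2}<t_j+t_{j+1}<b_{2j+1},$$
whenever the indices occur in the table. To check them, take reciprocals and multiply by $\varepsilon$. The three middle terms become
$$2j+\frac54,\qquad 4j+\frac52,\qquad 4j+\frac92-\frac8{8j+9}.$$
They lie in $(2j+1,2j+3)$, $(4j+1,4j+3)$ and $(4j+3,4j+5)$ respectively, at distance at least $1/4$ from the ends. So each inequality holds with slack $\Omega(\varepsilon/(j+1)^2)$. For small $\varepsilon_0$ this dominates the terms in $\theta$, and the claim holds with the required margin.

*Remaining weights.* With the convention $b_{2J+1}=0$, let
$$\sigma_i=\frac{b_i-b_{i+1}}{u_{\lfloor i/2\rfloor}+v_{\lceil i/2\rceil}}\quad(0\le i\le2J),\qquad \sigma=\sum_{i=0}^{2J}\sigma_i=\frac\varepsilon2+O(\varepsilon^2).$$
Put $\sigma_{2J+1}=0$ and $\sigma_{-1}=q$, and define
$$\mu(u_j)=\sigma_{2j}+\sigma_{2j+1},\qquad \mu(v_j)=\sigma_{2j}+\sigma_{2j-1},\qquad \mu(b_0)=\tfrac12-t_0-\sigma .$$
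We choose $q$ so that
$$\sum_{0<z<2}\mu(z)(2-z)=1.\tag{6}$$
The points $b_i$ contribute $1-2\sigma-\varepsilon/2+O(\varepsilon^2)$ to this sum. The points $u_j$ and $v_j$ contribute $2\sigma+O(\varepsilon^2)+q(2-v_0)$. Hence $q=\varepsilon/2+O(\varepsilon^2)$, which is positive. All weights are $\Omega(\varepsilon/J^2)$, and the total interior weight is $1+2\sigma+2q\le1+3\varepsilon$.

*Balance at $u_j$ and $v_j$.* The set $I(v_j)$ consists of the positive interior points other than the $b_i$ with $i>j$. The set $I(u_j)$ consists of all positive interior points and the $-b_i$ with $i>j$. By (6),
$$\sum_{z\in I(v_j)}\mu(z)(2-z)=1-2t_j+\theta_j=2-v_j,\qquad \sum_{z\in I(u_j)}\mu(z)(2-z)=1+2t_j+\theta_j=2-u_j .$$
These are the balance equations. In both cases $\lambda=1/2+O(\varepsilon)$, so these points meet the margin and anchoring conditions.

*Balance at $b_i$.* The points $\pm b_i$ and $\pm u_j$ together carry weight $1$ and have mean $0$. Start from this mass. For $i=2J,2J-1,\dots,0$ in turn, remove weight $\sigma_i$ at $-u_{\lfloor i/2\rfloor}$ and add the same weight at $v_{\lceil i/2\rceil}$. Step $i$ raises the mean from $b_{i+1}$ to $b_i$.

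After step $2j$, the mass consists of the full weights strictly between $-u_j$ and $v_j$, together with weight $\sigma_{2j}$ at $v_j$. After step $2j+1$, it consists of the same full weights and weight $\sigma_{2j}$ at $-u_j$. By the table, these are the windows of $b_{2j}$ and $b_{2j+1}$, which proves balance.

In both cases $\lambda=\sigma_{2j}$. The unused weight at the pivot is $\sigma_{2j-1}$ for $b_{2j}$, and $\sigma_{2j+1}$ for $b_{2j+1}$, where $j<J$. All these numbers are $\Omega(\varepsilon/J^2)$. Finally, $I(b_i)$ contains $Z\cap(-1/2,1/2)$, which has weight $1-2\sigma$. So the profile is anchored. ∎

**Theorem 10.** *For $1\le s\le k$ we have $D(3k+s,k)=\Omega(\sqrt s)$. For all $n\ge4k$ we have $D(n,k)=\Omega(n/\sqrt k)$.*

*Proof.* Take $\varepsilon=\varepsilon_0s/k$ in Lemma 9. The interior weight is at most $1+s/k$, and $k\gamma=\Omega(s/J^2)$. Lemma 7 therefore applies with $J=\lfloor c_0\sqrt s\rfloor$, for a small absolute constant $c_0>0$. If this $J$ is zero, then $s$ is bounded and the claim is trivial. The second statement follows from the case $s=k$ and Lemma 2. ∎

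These equilibria affect the dynamics from random initial data. Rescale a stable equilibrium with $D(n,k)$ opinions into $(0,1)^n$. By stability, an open set of initial conditions stays forever within a third of its smallest gap from it. Hence, for independent uniform initial opinions in $[0,1]$, with positive probability every accumulation point of the trajectory has at least $D(n,k)$ distinct opinions. This probability may be very small.

## 6. An upper bound for larger groups

This section shows that, for bounded $n/k$, the exponent $1/2$ in Theorem 10 cannot be raised to $1$. Stability is not assumed.

We return to the setting of Lemma 3, and write $|\cdot|$ for Lebesgue measure. Let $A_\delta$ be the union of the closed gaps in $[0,1]$ of length at most $\delta$, and let $\nu(\delta)$ be the number of longer gaps.

**Lemma 11.** *If $0<\delta<\rho$, then $|A_\delta|\le2^{H+3}\,\delta\,\nu(\delta)$.*

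*Proof.* Write $A=A_\delta$, which we may assume to be nonempty. Let $B\supseteq A$ be the set of points of $[0,1]$ within $2\delta$ of an opinion. Then
$$\Delta:=|B|-|A|\le4\delta\nu(\delta).$$
By Lemma 3(c), the gaps in $A$ have interior endpoints. By Lemma 3(a) and the Lipschitz bound, both $\ell(A)$ and $r(A)$ lie in $B$. Since $\ell$ and $r$ are continuous and nondecreasing with $\ell(t)+r(t)=2t$, we have $|\ell(A)|+|r(A)|=2|A|$. Consequently
$$|A\setminus\ell(A)|\le|B|-|\ell(A)|=|B|-2|A|+|r(A)|\le2\Delta .$$

Let $G(t)=|A\cap(t,1]|$. A point of $\ell(A)$ above $\ell(t)$ is the image of a point of $A$ above $t$. Hence
$$G(\ell(t))\le2G(t)+2\Delta .$$
Start at the largest interior opinion, where $G$ vanishes, and iterate $H$ times. Lemma 3(b) gives $|A|=G(0)\le2^{H+1}\Delta$. ∎

**Theorem 12.** *Let $H=8\lceil n/k\rceil$ and $\eta=2^{-H-4}$. Every equilibrium, stable or not, has at most*
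$$1+\frac nk\,2^{H+1}\,k^{1-\eta}$$
*distinct opinions.*

*Proof.* Normalize two consecutive clusters to $0$ and $1$, and let $g_1,\dots,g_M$ be the lengths of the gaps between them. Put
$$\Phi(\delta)=\sum_{i=1}^M\min(g_i,\delta)=|A_\delta|+\delta\nu(\delta).$$
This function is continuous and piecewise linear, with derivative $\nu(\delta)$ except at finitely many points. Lemma 11 gives $\Phi'(\delta)/\Phi(\delta)\ge\eta/\delta$ for $\delta<\rho$. Integrating from $\rho/k$ to $\rho$, we get
$$\Phi(\rho/k)\le k^{-\eta}\,\Phi(\rho)\le k^{-\eta}.$$
By Lemma 3(c), $\Phi(\rho/k)=M\rho/k$. Thus $M\le2^{H+1}k^{1-\eta}$. The extreme opinions are clusters, and there are fewer than $n/k$ pairs of consecutive clusters. Summing over these pairs proves the theorem. ∎

## 7. Conclusion

The bound $\lfloor n/k\rfloor$ for clustered equilibria can greatly understate the disagreement that $k$-nearest-neighbors dynamics can stably sustain. The maximum number of opinions at a stable equilibrium has order $\log^2k$ at $n=3k$. For every fixed ratio $n/k>3$ it is at least of order $\sqrt k$, although it remains a vanishing fraction of $n$.

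Three questions remain open. We have not located the change from $\log k$ to $\log^2k$ within the range $11/4\le n/k\le2.9$. We do not know the exact growth exponent for a fixed ratio above $3$. Finally, our results concern extremal equilibria, and they do not estimate the number of opinions reached from typical initial data.
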